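# Sharp Bounds for Learning Lossless Coding of Markov Sources with Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper finds the leading term of the redundancy of learned lossless coding with online learning for first-order Markov sources on $K$ letters, with no mixing assumption. The coder sees $n$ training sequences of total length $m$, encodes an independent test sequence of length $l$, and may exceed its redundancy target with probability $P_e$. For fixed $K\ge3$, $n$ and $P_e\le1/e$, and training sequences as long as the test sequence, the optimum is $(1-P_e^{l/m})\binom{K-1}{2}\ln l+O(\ln\ln l)$ nats. It is therefore unbounded at fixed $l/m$, in contrast to the iid case. For fixed $K$, $n$, $P_e$ and $m\le l/\ln l$, training saves only $(K-1)\ln m+O(\ln\ln l)$ nats over universal coding. Finally, let the test sequence be $\rho>1$ times as long as each training sequence, let the initial distribution be arbitrary, and let $K\to\infty$ with $\ln K=o(\ln l)$. Then $e^{\nu K}$ training sequences leave the fraction $\big(1-\nu/(\ln\rho-1+1/\rho)\big)_+^2$ of the universal redundancy. One add-constant coder attains all these leading terms.**

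## I. Introduction

Let the source be a first-order Markov chain on $[K]=\{1,\dots,K\}$ with unknown parameter $\theta=(\mu,P)$, where $\mu$ is the initial distribution and $P$ the transition matrix. A sequence of length $t$ means $X_0,\dots,X_t$. The training data $T$ consist of $n$ independent sequences of length $t$, and $m=nt$. The test sequence is independent of $T$ and has length $l\ge t$ and law $P_\theta^l$.

A coder assigns an arbitrary distribution $Q(\cdot|T)$ to test sequences, so it may keep learning while it encodes. Its redundancy in nats is

$$R=D\big(P_\theta^l\,\|\,Q(\cdot|T)\big).\tag{1}$$

Rounding the codelengths costs at most one bit, which affects none of our results. The average and PAC (probably approximately correct) criteria are

$$R^+=\inf_Q\sup_\theta E[R],\qquad a=\inf\Big\{x:\ \exists Q,\ \sup_\theta\Pr(R>x)\le P_e\Big\}.\tag{2}$$

We write $R^+_{\rm st}$ and $a_{\rm st}$ when $\mu$ must be stationary for $P$. Both $E[R]$ and $\Pr(R>x)$ are lower semicontinuous in the law of the source. The suprema are thus unchanged if all transition probabilities are required to be positive.

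Høst-Madsen, Amirani and Santhanam [1] studied (2) for binary iid sources. At fixed $l/m$ they obtain $R^+\to\frac12\ln(1+l/m)$. They bound $a$ from below by the capacity of the unit-noise Gaussian channel with amplitude constraint $A$, where $A^2\approx2(l/m)\ln(1/P_e)$ for small $P_e$. They conclude that online learning matters little when $l\ll m$, and that when $l\gg m$ training lowers the cost of the parameter from $\frac12\ln l$ to $\frac12\ln(l/m)$. Sources with memory are not treated there.

For Markov sources, universal coding without training costs $(1+o(1))\binom K2\ln l$; see [2], [3]. For growing $K$ with $\ln K=o(\ln l)$, this also follows from Lemma 1 and the proof of Proposition 2 below. Learned coders that are *frozen* after training were studied in [4], [5], and the binary results of [4] are reexamined in [6, App. F]. The average criterion for binary Markov chains is studied in [7], [8]. In particular, [7] obtains redundancy $O(1/n)$ when the transition probabilities are bounded away from zero.

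The closest lower bounds concern prediction of the next symbol of a single trajectory [9], [10]. From Han, Jana and Wu [10] we take the idea of hiding a smaller chain behind a state that is rarely left. A related observation for frozen coders is [4, Prop. 2].

The iid results suggest a redundancy of about $\binom K2\ln(1+l/m)$ for Markov sources. We show that no coder attains this, and we find the correct leading term in three regimes: equal sequence lengths (Theorems 1 and 2), a much longer test sequence (Theorem 3), and a fixed length ratio with many states (Theorem 4). Throughout,

$$W=\binom{K-1}2,\qquad L=m+l+16,\qquad\lambda=\ln(K\ln L),$$

and $\tau_C=\min\{i\ge0:X_i\in C\}$. Constants in $O(\cdot)$ are absolute, except that they may depend on quantities declared fixed.

## II. Markov Sources with Average Performance

We begin with the average criterion. The two propositions proved in this section are also the basis of the PAC results.

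**Theorem 1.** *Let $K\ge3$ and $t=l$. Then $R^+$ and $R^+_{\rm st}$ both equal*

$$\frac{n^n}{(n+1)^{n+1}}\,W\ln l+O(K^2\lambda).$$

All upper bounds use the same coder. It encodes $X_0$ uniformly, and gives a transition $v\to w$ the probability

$$\frac{c_{vw}+\alpha}{\sum_{w'}c_{vw'}+K\alpha},\qquad\alpha=\frac1{K\ln L}.\tag{3}$$

Here $c_{vw}$ counts the transitions $v\to w$ in the training data and in the test sequence so far. Small additive constants are a known way to avoid paying for unused symbols; see, e.g., [11]. We first analyze one row of $P$.

**Lemma 1.** *Let $Y_1,Y_2,\dots$ be iid with law $p$ on $[K]$, let $w^*$ be a most likely symbol, and let $q$ be the add-$\alpha$ probability assignment. Put $\psi(x)=\frac12\sum_{w\ne w^*}\ln(1+xp_w)$. Then*

$$E\max_{0\le i\le L}\Big|\ln\frac{p(Y^i)}{q(Y^i)}-\psi(i)\Big|=O(K\lambda).$$

*Proof:* For $\beta\in\{\alpha,K\alpha\}$ and $0\le i\le L$, Stirling's formula and $\sum_{k\le L}\beta/k\le2$ give

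$$\ln[\beta(\beta+1)\cdots(\beta+i-1)]=i\ln i-i-\tfrac12\ln(1+i)+O(\lambda).$$

Let $c_w(i)$ count the symbol $w$ in $Y^i$, and let $d(x,y)=x\ln(x/y)-x+y$. It follows that

$$\ln\frac{p(Y^i)}{q(Y^i)}=\sum_w\Big[\tfrac12\ln(1+c_w(i))-d(c_w(i),ip_w)\Big]-\tfrac12\ln(1+i)+O(K\lambda).$$

Put $\xi_w=\max_{i\le L}d(c_w(i),ip_w)$. Since $d(x,y)\ge(\sqrt x-\sqrt y)^2$ and $u\mapsto\ln(1+u^2)$ is 1-Lipschitz,

$$|\ln(1+c_w(i))-\ln(1+ip_w)|\le\sqrt{\xi_w}.$$

Also $0\le\ln(1+i)-\ln(1+ip_{w^*})\le\ln K$. So it suffices to show $E\xi_w=O(\lambda)$ when $p_w>0$.

We use the usual peeling argument, as in [12]. Apply Ville's inequality to the supermartingales $\exp(zc_w(i)-ip_w(e^z-1))$, once with $z>0$ and once with $z<0$. This gives

$$\Pr\big(\exists i\ge i_0:\ d(c_w(i)/i,p_w)\ge x\big)\le2e^{-i_0x}.$$

A union bound over dyadic ranges of $i$ yields $\Pr(\xi_w\ge u)\le2(1+\log_2L)e^{-u/2}$, and integration finishes the proof. ■

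Next, let $Z_v(s)$ count the visits to $v$ at times $0,\dots,s-1$. Let $g_v(s)=E_vZ_v(s)$, where the subscript on $E$ or $\Pr$ is the starting state.

**Lemma 2.** *For every Markov chain and $s\ge1$:*

1. *For any initial distribution, $EZ_v(s)\le\Pr(\tau_v<s)g_v(s)$. Hence $g_v(l)\le\lceil l/s\rceil g_v(s)$.*
2. *$\Pr_v(Z_v(s)\le x)\le x/g_v(s)$ for all $x>0$.*
3. *Both $\Pr_v(\tau_w>s)$ and $\Pr_w(\tau_v>s)$ are at most $1/(g_v(s)P_{vw})$.*

*Proof:* Part 1 is the strong Markov property. For part 2, the times between returns to $v$ are iid, so $\Pr_v(Z_v(s)>ij)\le\Pr_v(Z_v(s)>j)^i$ for integers $i\ge0$, $j\ge1$. Summing gives $g_v(s)\le j/\Pr_v(Z_v(s)\le j)$.

For part 3 let $w\ne v$, and let $\eta$ be either of the two probabilities. Starting from $v$, the number of transitions $v\to w$ in $s$ steps has mean $g_v(s)P_{vw}$. It can reach $i$ only if the first $i-1$ passages from $v$ to $w$, and the first $i-1$ passages back, each take at most $s$ steps. This has probability at most $(1-\eta)^{i-1}$, so the mean is at most $1/\eta$. ■

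The next result reduces the analysis of (3) to a missing mass problem. Put

$$s=\Big\lfloor\frac t{K^2\ln L}\Big\rfloor,\qquad t'=t-Ks.$$

For $C\subseteq[K]$ let $p_C=\Pr(\tau_C\le t')$ and $y_C=\Pr(\tau_C\le l)$. Let $U_C$ be the indicator that no training sequence enters $C$ by time $t'$, so that $EU_C=(1-p_C)^n$.

**Proposition 1.** *For every $\theta$ there is a partition $\mathcal C$ of $[K]$, not depending on $T$, such that the coder (3) satisfies*

$$R\le\binom K2\ln\frac lt+\ln t\sum_{C\in\mathcal C}\binom{|C|}2y_CU_C+\mathcal E,\tag{4}$$

*where $\mathcal E\ge0$ and $E\mathcal E=O(K^2\lambda)$.*

*Proof:* Give each state $v$ an iid list of successors with law $P_{v\cdot}$, and generate all the sequences from these lists. Training uses the first $N_v$ entries of the list of $v$, and the test sequence uses the next $M_v$. Let $\psi_v$ be the function of Lemma 1 for row $v$. That lemma gives

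$$R\le\sum_v\Delta_v+\mathcal E_0,\qquad\Delta_v=E[\psi_v(N_v+M_v)-\psi_v(N_v)\mid T],$$

with $\mathcal E_0\ge0$ and $E\mathcal E_0=O(K^2\lambda)$. From the definition of $\psi_v$,

$$\psi_v(N+M)-\psi_v(N)\le\min\Big\{\psi_v(M),\ \frac{K-1}2\ln\Big(1+\frac MN\Big)\Big\},\tag{5}$$

where the second entry is read as $\infty$ if $N=0$. If $s=0$, then $\ln t\le2\lambda$, and (4) follows from $\Delta_v\le\psi_v(l)$. So assume $s\ge1$.

Write $g_v=g_v(s)$ and $b=\lceil l/s\rceil$, so that $\ln b=\ln(l/t)+O(\lambda)$. Call the edge $v\to w$ *heavy* if $g_vP_{vw}\ge K\ln L$. Let $\mathcal C$ consist of the connected components of the graph of heavy edges, with directions ignored.

Fix $v\in C\in\mathcal C$. The count $M_v$ is independent of $T$ and vanishes unless the test sequence enters $C$. By Lemma 2, $EM_v\le y_Cbg_v$. Jensen's inequality in (5) therefore gives

$$\Delta_v\le\frac{K-1}2\ln b+\min\Big\{y_C\psi_v(g_v),\ \frac{K-1}2\ln\Big(1+\frac{g_v}{N_v}\Big)\Big\}.\tag{6}$$

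Let $S_v$ be the event that some training sequence visits $v$ by time $t-s$. We bound the minimum in (6) on three events that cover all outcomes.

*The event $U_C=1$.* Heavy edges from $v$ end in $C$, and if there is one, the most likely edge from $v$ is heavy. So at most $|C|-1$ terms of $\psi_v(g_v)$ come from heavy edges. Each is at most $\frac12\ln(1+s)\le\frac12\ln t$, and each other term is $O(\lambda)$. The minimum is thus at most $y_C\frac{|C|-1}2\ln t+O(K\lambda)$.

*The event $S_v$.* Take the first training sequence that visits $v$ by time $t-s$, and apply the strong Markov property at its first visit. Given $S_v$, the count $N_v$ is then at least a copy of $Z_v(s)$ started from $v$. Part 2 of Lemma 2 gives

$$E[\ln(1+g_v/N_v);S_v]\le\int_0^1\ln(1+1/u)\,du=2\ln2.$$

This event contributes $O(K)$ in expectation.

*The event $\{U_C=0\}\setminus S_v$.* The state at which training first enters $C$ by time $t'$ is joined to $v$ by at most $K-1$ heavy edges. By part 3 of Lemma 2, each passage along this path takes at most $s$ steps, except with probability $1/(K\ln L)$. Since $t'+(K-1)s=t-s$, the event has probability at most $1/\ln L$. As $\psi_v(g_v)\le K\ln L$, it contributes at most $K$ in expectation.

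Summing over $v$ proves (4). ■

If $\mathcal C=\{[K]\}$, then $U_{[K]}=0$. Any other partition has $\sum_C\binom{|C|}2\le W$. In both cases

$$R\le\binom K2\ln\frac lt+W\ln t+\mathcal E.\tag{7}$$

For $K\ge3$ put $\omega_C=\binom{|C|}2/W$ if $C\ne[K]$, and $\omega_{[K]}=0$. Then $\sum_C\omega_C\le1$, and we define the weighted missing mass

$$Y=\sum_{C\in\mathcal C}\omega_Cp_CU_C.$$

Norris, Peres and Zhai [13, Prop. 1.1] proved that every chain with at most $K$ states satisfies $\Pr_v(\tau_w=i)\le K/i$ for $i>K$. For $1\le i\le K$ the bound is trivial. Merging $C$ into one absorbing state, we get

$$\Pr(t'<\tau_C\le t)\le K^2s/t'\le2/\ln L.$$

For $t=l$ this means $y_C\le p_C+2/\ln L$, and (4) becomes

$$R\le(W\ln l)\,Y+\mathcal E',\qquad\mathcal E'\ge0,\quad E\mathcal E'=O(K^2\lambda).\tag{8}$$

For the lower bounds, take a Markov chain on $\{1,\dots,j,*\}$ with transition matrix $\bar P$, which we call the *gate*. Replace $*$ by a set $H$ of $k=K-j\ge2$ states. Let $\vartheta$ be a stochastic matrix on $H$ whose off-diagonal entries range over the cube $\Theta=[\frac1{2k},\frac1k]^{k(k-1)}$. Its diagonal entries are at least $1/k$.

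The source follows the gate outside $H$. From $v\in H$ it moves to $i\le j$ with probability $\bar P_{*i}$, and to $w\in H$ with probability $\bar P_{**}\vartheta_{vw}$. Whenever it starts in or enters $H$, its state is drawn from the stationary law of $\vartheta$. This is a Markov source on $[K]$, and it is stationary if the gate is.

Let $p_0=\Pr(\tau_H>t)^n$. For an integer $u\ge1$, let $F$ be the event that the test sequence makes $u$ consecutive transitions inside $H$. Neither $p_0$ nor $\Pr(F)$ depends on $\vartheta$.

**Proposition 2.** *Put $J=\binom k2\ln\frac u{615k^2}$. Then $R^+\ge p_0\Pr(F)J$, and if $p_0>P_e$,*

$$a\ge\Pr(F)\,\big[J+\ln(p_0-P_e)\big].\tag{9}$$

*If the gate is stationary, the same bounds hold for $R^+_{\rm st}$ and $a_{\rm st}$.*

*Proof:* We may assume $J>0$. Let $\vartheta$ be uniform on a subset of $\Theta$ of relative volume at least $\gamma$. We bound the mutual information with the test sequence through an estimator, a standard method for redundancy lower bounds (cf. [2], [3]).

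Given $F$, the first stretch of $u$ transitions inside $H$ is a stationary $\vartheta$-chain. Its number of departures from $v$ dominates a $\mathrm{Bin}(u,\frac1{2k})$ variable. By Chebyshev's inequality there are at least $u_0=\lfloor u/(4k)\rfloor$ departures, except with probability $8k/u$.

Estimate $\vartheta_{vw}$ by its frequency among the first $u_0$ departures, or by $1/k$ if there are too few. For $v\ne w$ the mean square error is at most

$$\frac1{ku_0}+\frac{8k}u\cdot\frac1{4k^2}\le\frac9u.$$

The differential entropy of $\vartheta$ is at least $\ln\gamma-k(k-1)\ln(2k)$. The Gaussian maximum entropy bound and $72\pi e<615$ now give

$$I(\vartheta;X_0^l)\ge\Pr(F)(J+\ln\gamma).\tag{10}$$

For any fixed coding distribution, the redundancy averaged over $\vartheta$ is at least $I(\vartheta;X_0^l)$.

The training outcomes that avoid $H$ have probabilities not depending on $\vartheta$, with total $p_0$. Taking $\gamma=1$ proves the bound on $R^+$.

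Now suppose $\Pr(R>x)\le P_e$ for all $\vartheta$, and let $B_T$ be the set of $\vartheta$ for which $Q(\cdot|T)$ has redundancy at most $x$. For every $\vartheta$,

$$\sum_{T\text{ avoiding }H}\Pr(T)\,\mathbf 1\{\vartheta\in B_T\}\ge p_0-P_e.$$

Integrating over $\Theta$ shows that some $B_T$ has relative volume at least $p_0-P_e$. Applying (10) to this set gives (9). ■

*Proof of Theorem 1:* We have $EY\le\max_pp(1-p)^n=n^n/(n+1)^{n+1}$, so (8) gives the upper bound.

For the lower bound take $j=1$ and $u=l$. Let the gate start at $*$ with probability $y$ and never move. It is stationary, and

$$p_0=(1-y)^n,\qquad\Pr(F)=y,\qquad J=W\ln l-O(K^2\lambda).\tag{11}$$

Use Proposition 2 with $y=1/(n+1)$. ■

## III. Markov Sources with the PAC Criterion

We state the three results, and then prove the converses and the matching coding bounds. Put

$$y_0=1-P_e^{1/n},\qquad\phi(\rho)=\ln\rho-1+\frac1\rho.$$

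If $P_e\le1/e$, then $P_e<(n/(n+1))^n$, and hence $y_0>1/(n+1)$.

**Theorem 2.** *Let $K\ge3$, $t=l$ and $0<P_e\le1/e$. Then $a$ and $a_{\rm st}$ both equal*

$$\big(1-P_e^{\,l/m}\big)\binom{K-1}2\ln l+O(K^2\lambda/P_e).$$

The coefficient depends on $(l/m)\ln(1/P_e)$, the same quantity that sets the amplitude $A$ in [1]. Here it multiplies $\ln l$, instead of appearing inside a logarithm.

**Theorem 3.** *Fix $K\ge2$, $n\ge1$ and $0<P_e<1$. If $l\to\infty$ with $m\le l/\ln l$, then $a$ and $a_{\rm st}$ both equal*

$$\binom K2\ln l-(K-1)\ln m+O(\ln\ln l).$$

Thus the saving of $\frac12\ln m$ per parameter is realized for only $2(K-1)$ of the $K(K-1)$ parameters.

**Theorem 4.** *Fix $\rho>1$ and $0<P_e<1$. Let $K,l\to\infty$ with $\ln K=o(\ln l)$ and $l/t\to\rho$.*

*(i) If $(\ln n)/K\to\nu\in[0,\infty)$, then*

$$\frac a{\binom K2\ln l}\to\Big(1-\frac\nu{\phi(\rho)}\Big)_+^2.$$

*(ii) If $n$ is fixed and $P_e\le1/e$, then*

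$$\frac{a_{\rm st}}{\binom K2\ln l}\to\min\big\{1,\ \rho(1-P_e^{1/n})\big\}.$$

At equal lengths, Theorem 2 gives the fraction $1-P_e^{1/n}$ in this limit, so a fixed number of sequences removes most of the universal redundancy. By (i), at any fixed $\rho>1$, a number of sequences subexponential in $K$ removes only a vanishing fraction.

### A. Converse

*Proof of the lower bound in Theorem 2:* Use (11) with $y=y_0(1-1/\ln L)$. By convexity and $ny_0\ge\frac12$,

$$p_0-P_e\ge\frac{n(1-y_0)^{n-1}y_0}{\ln L}\ge\frac{P_e}{2\ln L}.$$

Then (9) gives $a_{\rm st}\ge y_0W\ln l-O(K^2\lambda+\ln(1/P_e))$. ■

*Proof of the lower bound in Theorem 3:* Let $\delta=(1-P_e)/(20Kn)$. Consider the stationary chains whose off-diagonal entries satisfy, for $v,w\ge2$,

$$P_{1w}\in\Big[\frac\delta m,\frac{2\delta}m\Big],\qquad P_{v1}\in\Big[\frac1{4m},\frac1{2m}\Big],\qquad P_{vw}\in\Big[\frac1{4K},\frac1{2K}\Big].$$

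There are $2(K-1)$ parameters of the first two kinds, which we call slow, and $2W$ others. The diagonal entries are at least $1/K$. Balancing the flows into and out of state 1 gives $\delta\le1-\mu(1)\le8K\delta$. Hence $\mu(v)\ge\delta/(4K)$ for all $v$.

The training data consist entirely of ones with probability at least $1-10Kn\delta>P_e$. The coding distribution chosen for this one outcome must therefore meet the target for every source in the family. So $a_{\rm st}\ge I(\theta;X_0^l)$ for any prior on the family.

Every entry of $P$ is at least $\delta/m$, so $\Pr(\tau_v>l/2)\le2m/(\delta l)=O(1/\ln l)$. Part 1 of Lemma 2 gives $g_v(\lfloor l/2\rfloor)\ge\mu(v)\lfloor l/2\rfloor$. By part 2, the test sequence has at least $u_0=\lfloor l/\ln l\rfloor$ departures from every state, except with probability $O(1/\ln l)$.

The frequencies among the first $u_0$ departures estimate the slow parameters with variance $O(1/(mu_0))$, and the others with variance $O(1/u_0)$. Take the prior uniform on a grid with spacing $(\ln l)/\sqrt{ml}$ in the slow parameters and $(\ln l)/\sqrt l$ in the others. By Chebyshev's inequality, the grid point can be identified with error probability $O(1/\ln l)$.

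The logarithm of the number of grid points is at least

$$(K-1)\ln\frac lm+W\ln l-O(\ln\ln l).$$

Fano's inequality gives the same lower bound for the mutual information. Since $W+K-1=\binom K2$, this is the claim. ■

*Proof of the lower bounds in Theorem 4:* (i) We may assume $\nu<\phi(\rho)$. Fix $x\in(\nu/\phi(\rho),1)$. Choose $\eta>0$ so small that $\rho_1=(1-2\eta)\rho>1$ and $x\phi(\rho_1)>\nu$.

Let $j=\lfloor xK\rfloor$. The gate starts at 1 and moves along $1\to2\to\dots\to j\to*$, with $*$ absorbing. At each step it advances with probability $r=j/((1-2\eta)l)$ and otherwise stays. Thus $\Pr(\tau_H\le i)=\Pr(\mathrm{Bin}(i,r)\ge j)$. The Chernoff bound gives

$$n\Pr(\tau_H\le t)\le n\,e^{-j\phi(j/(tr))}\to0,$$

so $p_0\to1$. With $u=\lfloor\eta l\rfloor$, Chebyshev's inequality gives $\Pr(F)=\Pr(\tau_H\le l-u)\to1$. Also $J\sim(1-x)^2\binom K2\ln l$. Apply (9) and let $x\downarrow\nu/\phi(\rho)$.

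(ii) Fix $0<y<\min\{y_0,1/\rho\}$, and let $j=\lfloor\sqrt K\rfloor$. The gate now moves around the cycle $1\to\dots\to j\to*\to1$, advancing with probability $r=jy/t$. It starts from the uniform law, which is stationary. Its initial distance to $*$ is uniform on $\{0,\dots,j\}$, so

$$\Pr(\tau_H\le i)=E\min\Big\{1,\frac{1+\mathrm{Bin}(i,r)}{j+1}\Big\}.$$

Hence $p_0\to(1-y)^n>P_e$. With $u=\lfloor t/K\rfloor$ we get $\Pr(\tau_H\le l-u)\to\rho y$. After entering $H$, the source stays for $u$ steps with probability at least $1-ur\to1$. So $\liminf\Pr(F)\ge\rho y$, while $J\sim\binom K2\ln l$. Apply (9) and let $y\uparrow\min\{y_0,1/\rho\}$. ■

### B. Coding

The upper bound in Theorem 3 follows from (7) and Markov's inequality for $\mathcal E$, because $\ln t=\ln m-O(1)$.

For Theorem 2 we need a sharp quantile bound for $Y$. The indicators $U_C$ can be dependent, so we argue by convexity.

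**Lemma 3.** *Let $P_e\le1/e$, $\kappa\ge0$ and $e_0>0$. If $\mathcal E\ge0$ and $E\mathcal E\le e_0$, then*

$$\Pr\big(\kappa Y+\mathcal E>\kappa y_0+e_0/P_e\big)\le P_e.$$

*Proof:* Put $\beta=y_0-(1-y_0)/n\ge0$. The function $(p-\beta)_+(1-p)^n$ on $[0,1]$ is largest at $p=y_0$. Since $\sum_C\omega_C\le1$, Jensen's inequality gives

$$E(Y-\beta)_+\le\sum_C\omega_C(p_C-\beta)_+(1-p_C)^n\le(y_0-\beta)P_e.$$

Thus $E(\kappa Y+\mathcal E-\kappa\beta)_+\le P_e\,[\kappa(y_0-\beta)+e_0/P_e]$. Apply Markov's inequality. ■

*Proof of the upper bounds in Theorems 2 and 4(ii):* For Theorem 2, apply Lemma 3 to (8).

For a stationary source, shifting time by one step shows that $\Pr(\tau_C=i)$ is nonincreasing in $i\ge0$. Therefore $y_C\le\frac{l+1}{t'+1}p_C$, and the factor tends to $\rho$. Since $\lambda=o(\ln l)$, (4) and Lemma 3 give

$$a_{\rm st}\le(\rho y_0+o(1))\binom K2\ln l.$$

The bound with coefficient $1+o(1)$ follows from (7). ■

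For Theorem 4(i) we must show that no chain hides a set from short sequences at a better exponential rate than the line of states used in the converse. In continuous time such a line has an Erlang hitting time, which is known to be extremal for the coefficient of variation [14] and for majorization [15]. The steepest increase property [16] would give the exponent $\ln\rho$ per state, whereas we need $\phi(\rho)$.

We start from the loop-erasure decomposition that [13, Sec. 4] uses for reversible chains. Reversibility is not needed here.

**Lemma 4.** *Let a finite Markov chain, with any initial distribution, have at most $j\ge1$ states outside a set $H$. Let $j<t\le l$, $0<\varepsilon\le1$ and $b=\ln(2/\varepsilon)$. If $\Pr(\tau_H\le l)\ge\varepsilon$, then*

$$\Pr(\tau_H\le t)\ge\frac{\varepsilon^2}8\exp\Big\{-j\phi\Big(\frac l{t-j}\Big)-(4+2\sqrt b)\sqrt j\Big\}.$$

*Proof:* Consider a path stopped on entering $H$. Let $v_1=X_0$, and as long as $v_r\notin H$ let $v_{r+1}$ be the state following the last visit to $v_r$. This gives the loop erasure $\gamma=(v_1,\dots,v_{i+1})$, with $v_{i+1}\in H$ and $0\le i\le j$.

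The path consists of the $i$ steps of $\gamma$ and, at each $v_r$ with $r\le i$, any number of excursions from $v_r$ to itself that avoid $H\cup\{v_1,\dots,v_{r-1}\}$. This decomposition is unique. Let $S=\tau_H-i$ be the total length of the excursions.

Let $\sigma$ be the first return time to $v_r$, and define

$$f_r(z)=E_{v_r}\big[e^{-z\sigma};\ \sigma<\tau_{H\cup\{v_1,\dots,v_{r-1}\}}\big],\qquad h_r(z)=\frac{1-f_r(z)}{1-f_r(0)}.$$

Here $f_r(0)<1$ whenever $\gamma$ has positive probability. Put $h_r\equiv1$ for $i<r\le j$. Summing over the excursions gives

$$\Lambda(z):=-\ln E[e^{-zS}\mid\gamma]=\sum_{r=1}^j\ln h_r(z).$$

Call $\gamma$ good if $\Pr(S\le l\mid\gamma)\ge\varepsilon/2$. The good $\gamma$ have total probability at least $\varepsilon/2$. Fix one of them, so that $\Lambda(z)\le zl+b$ for all $z\ge0$.

We first improve this bound on $\Lambda$. Each $h_r$ is positive, nondecreasing and concave. So is their geometric mean $G=e^{\Lambda/j}$, and $G(0)=1$. With $\beta=\sqrt{b/j}$ and $z_0=j\beta/l$, we have $G(z_0)\le e^{\beta+\beta^2}$. For $z\ge z_0$, concavity gives

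$$G(z)\le1+\frac{zl}j\cdot\frac{e^{\beta+\beta^2}-1}\beta\le e^{2\beta+\beta^2}\Big(1+\frac{zl}j\Big).$$

The final bound also holds for $z\le z_0$, by monotonicity. Put $t_0=t-j$. The maximum of $j\ln(1+zl/j)-zt_0$ over $z\ge0$ is $j\phi(l/t_0)$. Hence, for all $z\ge0$,

$$\Lambda(z)-zt_0\le j\phi(l/t_0)+2\sqrt{jb}+b.\tag{12}$$

We now turn (12) into a lower bound on a probability. Since $\max\{x,x^2\}e^{-x}\le1-e^{-x}$ for $x\ge0$,

$$0\le\frac{zh_r'(z)}{h_r(z)}\le1,\qquad0\le-\frac{z^2h_r''(z)}{h_r(z)}\le1.$$

Tilt the conditional law of $S$ by $e^{-zS+\Lambda(z)}$. Under the tilted law, $S$ has mean $\Lambda'(z)\in[0,j/z]$ and variance $-\Lambda''(z)\le2j/z^2$.

By continuity there is a $z>0$ with $\Lambda'(z)+2\sqrt j/z=t_0$. For this $z$, Chebyshev's inequality gives the interval $[t_0-4\sqrt j/z,\ t_0]$ tilted probability at least $\frac12$. Undoing the tilt,

$$\Pr(\tau_H\le t\mid\gamma)\ge\Pr(S\le t_0\mid\gamma)\ge\tfrac12\exp\{zt_0-\Lambda(z)-4\sqrt j\}.$$

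Insert (12), use $e^{-b}=\varepsilon/2$, and sum over the good $\gamma$. ■

*Proof of the upper bound in Theorem 4(i):* Here $\ln L=O(K+\ln l)$, so $\lambda=o(\ln l)$. Fix $\varepsilon\in(0,1)$. All estimates below are uniform in $\theta$.

Let $H$ be the union of the classes $C\in\mathcal C$ with $p_C\le\ln(2K/P_e)/n$. With probability at least $1-P_e/2$, every other class has $U_C=0$. By (4) and Markov's inequality for $\mathcal E$, with probability at least $1-P_e$,

$$R\le\binom{|H|}2\Pr(\tau_H\le l)\ln l+o(K^2\ln l).\tag{13}$$

If $\Pr(\tau_H\le l)<\varepsilon$, the right side is at most $(\varepsilon+o(1))\binom K2\ln l$.

Otherwise apply Lemma 4 at time $t'$, with $j=\max\{1,K-|H|\}$. Since $l/(t'-j)\to\rho$,

$$\frac{K\ln(2K/P_e)}n\ge\Pr(\tau_H\le t')\ge e^{-j\phi(\rho)-o(K)}.$$

It follows that $j\phi(\rho)\ge\nu K-o(K)$, and so $|H|/K\le(1-\nu/\phi(\rho))_++o(1)$. Substitute this in (13) and let $\varepsilon\to0$. ■

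*Remark (two states).* For $K=2$ the coefficient $W$ vanishes. With $t=l$ and fixed $n$ and $P_e$, (7) gives $a=O(\ln\ln l)$. This order is exact, by a multiscale prior like that of [9].

Let state 1 be absorbing, let $\mu(2)=y\in(0,y_0)$, and let $-\ln P_{21}$ be uniform on $[0,\ln l]$. The training data are all ones with probability greater than $P_e$. If the test sequence starts at 2, the logarithm of its number of twos estimates $-\ln P_{21}$ with bounded mean square error. The argument for (10) then gives $a\ge y\ln\ln l-O(1)$.

## IV. Conclusion

The bounded redundancy found in [1] at fixed $l/m$ does not extend to Markov sources without a mixing assumption. The obstruction is a set of states that training misses and the test sequence enters. Proposition 1 shows that, apart from the term $\binom K2\ln(l/t)$ and an error of order $K^2\lambda$, it is the only obstruction.

Online learning remains useful here even when $m/l$ is a large constant. On the sources used for Theorem 2, a frozen transition matrix pays a redundancy of order $l$, because it cannot match two different values of $\vartheta$ (cf. [4, Prop. 2]). The coder (3) pays order $\ln l$. It uses no confidence set and does not depend on $P_e$.

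We have not determined the leading constant for fixed $K$ and a fixed ratio $\rho>1$, nor the lower-order terms, where the amplitude-constrained capacity of [1] may reappear.

## References

[1] A. Høst-Madsen, M. Z. Amirani, and N. P. Santhanam, "A bound for learning lossless source coding with online learning."

[2] L. D. Davisson, "Minimax noiseless universal coding for Markov sources," *IEEE Transactions on Information Theory*, vol. 29, no. 2, 1983.

[3] K. S. Tatwawadi, J. Jiao, and T. Weissman, "Minimax redundancy for Markov chains with large state space," arXiv:1805.01355, 2018.

[4] A. Høst-Madsen, "Bounds for learning lossless source coding," in *ISIT*, 2021. Numbering follows arXiv:2009.08562.

[5] M. Z. Amirani and A. Høst-Madsen, "Learning source coding for general alphabets and finite state machines," in *59th Annual Allerton Conference*, 2023.

[6] "When do unlabeled states improve Markov prediction?" arXiv:2612.18822, 2026.

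[7] M. Bondaschi and M. Gastpar, "Batch universal prediction," arXiv:2402.03901, 2024.

[8] M. Bondaschi and M. Gastpar, "Batch universal prediction via conditional additive smoothing," arXiv:2610.41859, 2026.

[9] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Learning Markov distributions: Does estimation trump compression?" in *ISIT*, 2016, pp. 2689–2693.

[10] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," arXiv:2106.13947, 2021.

[11] M. Hutter, "Sparse adaptive Dirichlet-multinomial-like processes," in *COLT*, 2013.

[12] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," in *COLT*, 2011.

[13] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[14] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

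[15] C. A. O'Cinneide, "Phase-type distributions and majorization," *Annals of Applied Probability*, vol. 1, no. 2, pp. 219–227, 1991.

[16] R. Yao, "A proof of the steepest increase conjecture of a phase-type density," *Stochastic Models*, vol. 18, 2002.
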